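# HYBRID PROJECTION METHODS FOR EQUILIBRIUM PROBLEMS, VARIATIONAL INEQUALITIES AND NONEXPANSIVE SEMIGROUPS: WHICH EVALUATION TIMES SUFFICE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek the nearest common solution of a generalized equilibrium problem, two variational inequalities with inverse-strongly monotone mappings, and the fixed point problem of a nonexpansive semigroup $S$. At step $n$ only $S(t_n)$ may be evaluated, at finitely many points simultaneously. For an arbitrary sequence $t_n\ge0$, we prove that a convergent deterministic method exists in every real Hilbert space if and only if the following holds: a finite measure whose Fourier transform vanishes on the finite sums of a tail of $\{t_n\}$ has no atom at $0$. A shrinking projection method then converges strongly, with up to $2^n$ evaluations at step $n$. Necessity is proved in nonseparable spaces. If some iterated difference of $\{t_n\}$ is bounded, the condition becomes $\sum_n|\sin\omega t_n|=\infty$ for all $\omega>0$. In that case it is necessary in every infinite-dimensional Hilbert space, and a hybrid method with one evaluation per step attains it.

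**Key Words and Phrases:** Nonexpansive semigroup, generalized equilibrium problem, variational inequality, hybrid method, shrinking projection method, strong convergence.

**2020 Mathematics Subject Classification:** 47H20, 47H09, 47J25, 42A38.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $F:C\times C\to\mathbb R$ and $G:C\to H$, the *generalized equilibrium problem* [15] has the solution set
$$GEP(F,G)=\{x\in C: F(x,y)+\langle Gx,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
For $F=0$ this is the solution set $VI(C,G)$ of a *variational inequality*. A *nonexpansive semigroup* on $C$ is a family of nonexpansive mappings $S(t):C\to C$, $t\ge0$, with $S(0)=I$, $S(s+t)=S(s)S(t)$ and continuous orbits. Its common fixed point set is written $\operatorname{Fix}S$.

The hybrid method goes back to Haugazeau [7]. Nakajo and Takahashi [10] applied it to integral means of a semigroup, and Takahashi, Takeuchi and Kubota [16] introduced the shrinking projection method. In 2008, Saejung [12] replaced the integrals by single values $S(t_n)$, assuming
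$$\liminf_n t_n=0,\qquad \limsup_n t_n>0,\qquad t_{n+1}-t_n\to0. \tag{1.1}$$
Versions for several semigroups appear in [4, 17]. In 2012, Katchang and Kumam [9] considered inverse-strongly monotone $G,A,B$ and the steps
$$\begin{cases}F(u_n,y)+\langle Gx_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ v_n=P_C(u_n-\lambda_nBu_n),\qquad z_n=P_C(v_n-\beta_nAv_n),\end{cases}\tag{1.2}$$
where $u_n\in C$. They followed these steps by a hybrid projection built from $\alpha_nu_n+(1-\alpha_n)S(t_n)z_n$. For bounded $C$ and under (1.1), their Theorem 3.1 gives strong convergence to $P_\Omega x_0$, where
$$\Omega=\Omega_0\cap\operatorname{Fix}S,\qquad \Omega_0=GEP(F,G)\cap VI(C,A)\cap VI(C,B).$$

The arithmetic of the times is known to matter. Suzuki [14] showed that two times with irrational ratio determine $\operatorname{Fix}S$. Akiyama and Suzuki [2] obtained necessary and sufficient parameter conditions for the implicit iteration of [13].

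This paper determines the times for which the problem can be solved by any deterministic method. For $N\le n+1$ put
$$E_{N,n}=\Big\{\sum_{i\in J}t_i: J\subset\{N,\dots,n\}\Big\},\qquad E_N=\bigcup_{n\ge N}E_{N,n},$$
where the empty sum $0$ is included. Write $\hat\nu(s)=\int e^{is\xi}\,d\nu(\xi)$ and $\Delta t_n=t_{n+1}-t_n$. We use three conditions.

- **(T1)** For every $N$, each finite complex Borel measure $\nu$ on $\mathbb R$ with $\hat\nu=0$ on $E_N$ satisfies $\nu(\{0\})=0$.
- **(T2)** $\sum_n|\sin\omega t_n|=\infty$ for every $\omega>0$.
- **(D)** $\{\Delta^dt_n\}$ is bounded for some integer $d\ge0$.

Theorem 3.9 shows that, for arbitrary times, (T1) is necessary and sufficient for solvability in all Hilbert spaces. Under (D) it is equivalent to (T2), and one evaluation per step is enough. Thus $t_n=1/n$, $t_n=1+(-1)^n/n$ and $t_n=n+1/n$ are admissible, although each violates (1.1). For $t_n=1+2^{-n}$, no deterministic method works in infinite dimensions. Theorem 3.1 contains [9, Theorem 3.1] and does not require $C$ to be bounded. Example 3.4 shows that the scheme of [9] must be modified to reach (T2).

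Condition (T1) is a variant of the "forcing continuity" property of Kamae and Mendès France [8]. Series like (T2), together with finite-sum sets, occur in the theory of IP-rigidity [1, 6]. The impossibility proofs use the resisting oracle idea of Nemirovsky and Yudin [11].

## 2. Preliminaries

We use the standard facts that $\langle x-P_Cx,y-P_Cx\rangle\le0$ and
$$\|y-P_Cx\|^2\le\|y-x\|^2-\|P_Cx-x\|^2\qquad(x\in H,\ y\in C),\tag{2.1}$$
and that every finite measure satisfies
$$\nu(\{0\})=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\hat\nu(s)\,ds.\tag{2.2}$$
A mapping $G$ is *$\alpha$-inverse-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\alpha\|Gx-Gy\|^2$. The bifunction satisfies, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Standing hypotheses (H).** $S$ is a nonexpansive semigroup on $C$, and $F$ satisfies (A1)–(A4). The mappings $G,A,B:C\to H$ are $\alpha$-, $\beta$-, $\lambda$-inverse-strongly monotone, respectively, and $\Omega\ne\emptyset$. The sequences $\{r_n\},\{\beta_n\},\{\lambda_n\}$ lie in compact subsets of $(0,2\alpha),(0,2\beta),(0,2\lambda)$, respectively, and $0\le\alpha_n\le a<1$. Finally, $x_0\in H$ and $x_1=P_Cx_0$.

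**Lemma 2.1** (Combettes and Hirstoaga [5]). *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is exactly one $T_rx\in C$ such that $F(T_rx,y)+\frac1r\langle y-T_rx,T_rx-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive.*

The next lemma is Opial's familiar argument.

**Lemma 2.2.** *Let $R_k:C\to C$ be nonexpansive and $p_k\in C$. If $p_k\rightharpoonup p$, $\|R_kp_k-p_k\|\to0$ and $R_kp\to p'$, then $p'=p$.*

*Proof.* The assumptions give $\|p_k-p'\|\le\|p_k-p\|+o(1)$. Weak convergence gives $\|p_k-p'\|^2=\|p_k-p\|^2+\|p-p'\|^2+o(1)$. ∎

**Lemma 2.3.** *Assume (H). Then $\Omega_0$ and $\Omega$ are closed and convex. Let $x_k\in C$, define $u_k,v_k,z_k$ by (1.2), and put $w_k=S(s_k)z_k$ and $y_k=\alpha_ku_k+(1-\alpha_k)w_k$, where $s_k\ge0$ is arbitrary.*

1. *$\|y_k-p\|\le\|x_k-p\|$ for all $p\in\Omega$.*
2. *If $\{x_k\}$ is bounded and $y_k-x_k\to0$, then $z_k-x_k\to0$, $w_k-z_k\to0$, and all weak cluster points of $\{x_k\}$ lie in $\Omega_0$.*

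*Proof.* For $0<r<2\alpha$, the mapping $W_r=T_r(I-rG)$ is nonexpansive and has fixed point set $GEP(F,G)$. Moreover $u_k=W_{r_k}x_k$. The other two steps of (1.2) have the same form with $F=0$. Hence $\Omega_0$ and $\Omega$ are closed and convex.

Let $p\in\Omega$, $x\in C$ and $b=r(Gx-Gp)$. Firm nonexpansiveness gives
$$\begin{aligned}\|W_rx-p\|^2&\le\|x-p\|^2-\Big(\frac{2\alpha}r-1\Big)\|b\|^2-\|x-W_rx-b\|^2\\&\le\|x-p\|^2-\Big(1-\frac r{2\alpha}\Big)\|x-W_rx\|^2,\end{aligned}$$
where the second line follows by optimizing over $b$. Apply this to the three steps, and use $\|w_k-p\|\le\|z_k-p\|$ and $\alpha_k\le a$. For a constant $c>0$ we get
$$\|y_k-p\|^2\le\|x_k-p\|^2-c\big(\|x_k-u_k\|^2+\|u_k-v_k\|^2+\|v_k-z_k\|^2\big).$$
This proves (1). In the situation of (2), it shows that the three differences tend to $0$. So does
$$(1-\alpha_k)(w_k-z_k)=y_k-z_k-\alpha_k(u_k-z_k).$$

Adding the inequalities that define $T_rx$ and $T_sx$, and using (A2), gives
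$$\|T_sx-T_rx\|^2\le(s/r-1)\langle T_sx-T_rx,T_rx-x\rangle.$$
Hence $r\mapsto W_rq$ is continuous for each $q\in C$. If $x_k\rightharpoonup q$ along a subsequence, we may assume that $r_k\to r\in(0,2\alpha)$ along it. Lemma 2.2 then gives $W_rq=q$. The same argument, applied to $u_k$ and $v_k$, gives $q\in VI(C,B)\cap VI(C,A)$. ∎

Limits of correlations along orbits are a classical tool of nonlinear ergodic theory; compare [3].

**Lemma 2.4.** *Let $c\in\operatorname{Fix}S$ and $x,y\in C$. The limit*
$$\phi_{x,y}(s)=\lim_{t\to\infty}\langle S(t+s)x-c,\ S(t)y-c\rangle$$
*exists for every $s\in\mathbb R$. The function $\phi_{x,y}$ is the Fourier transform of a finite measure, which is positive when $x=y$.*

*Proof.* The quantities $\|S(t+s)x-c\|$, $\|S(t)y-c\|$ and $\|S(t+s)x-S(t)y\|$ are nonincreasing in $t$, so the limit exists. It is continuous in $s$ because
$$|\phi_{x,y}(s)-\phi_{x,y}(s')|\le\|S(|s-s'|)x-x\|\,\|y-c\|.$$
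In the complexification of $H$, let $f_\zeta(t)=S(t)x-c+\zeta(S(t)y-c)$ for $\zeta\in\mathbb C$. The function $\psi_\zeta(s)=\lim_t\langle f_\zeta(t+s),f_\zeta(t)\rangle$ is continuous. It is positive definite, since each matrix $(\psi_\zeta(s_j-s_l))_{j,l}$ is a limit of Gram matrices. By Bochner's theorem, $\psi_\zeta$ is the transform of a finite positive measure. Finally, $\phi_{x,x}=\psi_0$ and $\phi_{x,y}=\frac14\sum_{\zeta^4=1}\zeta\psi_\zeta$. ∎

## 3. Main results

### 3.1. The hybrid method

A *schedule* consists of a partition of $\mathbb N$ into consecutive nonempty finite intervals $I_1,I_2,\dots$ and a set $J\subset\mathbb N$. Put
$$\Sigma_k=\{t_n:n\in I_k\setminus J\}\cup\Big\{\sum_{i\in I_k\cap J,\ i\le n}t_i:\ n\in I_k\cap J\Big\}.$$
For $z\in C$, the points $S(s)z$, $s\in\Sigma_k$, cost one evaluation of each $S(t_n)$, $n\in I_k$, in the natural order. If $n\notin J$, apply $S(t_n)$ to $z$. If $n\in J$, use it to advance a running point that started at $z$.

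Let $\Sigma_k^{(m)}$ be the set of sums of at most $m$ elements of $\Sigma_k\cup(-\Sigma_k)$, with repetitions allowed. We call the schedule *admissible* if for every $\varepsilon>0$ there are $\tau>0$, $\sigma\in(0,\varepsilon)$ and $m\in\mathbb N$ such that
$$\liminf_{k\to\infty}\Big[\operatorname{dist}\big(\tau,\Sigma_k^{(m)}\big)+\operatorname{dist}\big(\sigma,\Sigma_k+\tau\mathbb Z\big)\Big]=0.\tag{3.1}$$

**Theorem 3.1.** *Assume (H) and fix an admissible schedule. Given $x_k$, define $u_k,v_k,z_k$ by (1.2), and let*
$$\begin{cases}w_k=\text{a point of }\{S(s)z_k:s\in\Sigma_k\}\text{ farthest from }z_k,\\ y_k=\alpha_ku_k+(1-\alpha_k)w_k,\\ C_k=\{z\in C:\|y_k-z\|\le\|x_k-z\|\},\\ Q_k=\{z\in C:\langle x_k-z,x_0-x_k\rangle\ge0\},\\ x_{k+1}=P_{C_k\cap Q_k}x_0.\end{cases}\tag{3.2}$$
*Then $x_k\to P_\Omega x_0$ strongly.*

*Proof.* The sets $C_k,Q_k$ are closed and convex, and $\Omega\subset C_k$ by Lemma 2.3. We have $Q_1=C$ and $C_k\cap Q_k\subset Q_{k+1}$. By induction, $\Omega\subset C_k\cap Q_k$ and the sequence is well defined.

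Let $q=P_\Omega x_0$. Since $x_k=P_{Q_k}x_0$ and $q,x_{k+1}\in Q_k$, inequality (2.1) gives
$$\begin{aligned}\|q-x_k\|^2&\le\|q-x_0\|^2-\|x_k-x_0\|^2,\\ \|x_{k+1}-x_k\|^2&\le\|x_{k+1}-x_0\|^2-\|x_k-x_0\|^2.\end{aligned}\tag{3.3}$$
So $\|x_k-x_0\|$ increases to some $\rho\le\|q-x_0\|$, and $x_{k+1}-x_k\to0$. Since $x_{k+1}\in C_k$, we also have $y_k-x_k\to0$.

Put $d_k(s)=\|S(|s|)z_k-z_k\|$. Lemma 2.3 and the choice of $w_k$ give $z_k-x_k\to0$ and $\max_{\Sigma_k}d_k\to0$. For $0\le s'\le s$, comparison with $S(s)z_k$ shows that $d_k(s\pm s')\le d_k(s)+d_k(s')$. Thus $d_k$ is subadditive on $\mathbb R$, and
$$\max_{\Sigma_k^{(m)}}d_k\to0\qquad\text{for each }m.\tag{3.4}$$

Fix $\varepsilon>0$ and take $\tau,\sigma,m$ as in (3.1). Along a subsequence there are $\tau_k\in\Sigma_k^{(m)}$, $s_k\in\Sigma_k$ and $l_k\in\mathbb Z$ with
$$\tau_k\to\tau,\qquad s_k-l_k\tau\to\sigma,\qquad z_k\rightharpoonup p.$$
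Here $p\in\Omega_0$ and $\|p-x_0\|\le\rho$. By (3.4) and Lemma 2.2, $S(\tau)p=p$. The orbit of $p$ is therefore $\tau$-periodic, so for large $k$
$$S(s_k)p=S(s_k-l_k\tau)p\to S(\sigma)p.$$
A second use of Lemma 2.2 gives $S(\sigma)p=p$.

Letting $\varepsilon\to0$, we obtain positive numbers $\sigma_j\to0$ and points $p_j\in\Omega_0$ with $S(\sigma_j)p_j=p_j$ and $\|p_j-x_0\|\le\rho$. We may assume that $p_j\rightharpoonup\bar p\in\Omega_0$. For $t\ge0$, Lemma 2.2 with $R_j=S(\lfloor t/\sigma_j\rfloor\sigma_j)$ gives $S(t)\bar p=\bar p$. Hence $\bar p\in\Omega$ and $\|q-x_0\|\le\|\bar p-x_0\|\le\rho$. Now (3.3) yields $x_k\to q$. ∎

**Remark 3.2.** Take $I_k=\{k\}$, so that $w_k=S(t_k)z_k$. Then (3.2) is the scheme of [9], started at $P_Cx_0$ because $G$ is defined only on $C$. Under (1.1), every $\tau\in(0,\limsup t_n)$ is a cluster point of $\{t_n\}$. So (3.1) holds with $\sigma=\tau$ and $m=1$, and we recover [9, Theorem 3.1] without boundedness of $C$.

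**Theorem 3.3.** *If (D) and (T2) hold, there is an admissible schedule. It depends only on $\{t_n\}$.*

*Proof.* Suppose first that $t_n\to0$. By (T2), $\sum t_n=\infty$. Take $J=\mathbb N$ and end each block as soon as its times add up to at least $1$. Then $\operatorname{dist}(\tau,\Sigma_k)\le\max_{n\in I_k}t_n\to0$ for every $\tau\in(0,1)$, and (3.1) holds with $\sigma=\tau$. From now on assume $t_n\not\to0$.

*Step 1. There are $\tau>0$ and $m$ such that, for every $N$, the number $\tau$ is a limit of sums of at most $m$ terms $\pm t_i$ with $i\ge N$.*

Let $d$ be the least integer allowed in (D). If $d=0$, take $\tau=\limsup t_n$ and $m=1$. Otherwise $b_n=\Delta^{d-1}t_n$ is unbounded and $|b_{n+1}-b_n|\le M$ for some $M$. For each $j$, the first $n>j$ with $|b_n-b_j|\ge1$ satisfies $|b_n-b_j|\le1+M$. This number is a signed sum of $2^d$ terms $t_i$ with $i\ge j$. Let $\tau$ be a cluster point of these numbers as $j\to\infty$.

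*Step 2. Every $E_N$ is dense modulo $\tau$.*

Let $\Gamma_N$ be the closure of the image of $E_N$ in $\mathbb R/\tau\mathbb Z$, and let $\Gamma=\bigcap_N\Gamma_N$. Two elements of $\Gamma$ can be approximated by sums over disjoint index sets, so $\Gamma+\Gamma\subset\Gamma$. A nonempty closed subsemigroup of the circle is a subgroup.

If $\Gamma$ is not the whole circle, then $\Gamma=\theta\mathbb Z/\tau\mathbb Z$ with $\tau/\theta\in\mathbb N$. By compactness, there is $N$ with $\operatorname{dist}(s,\theta\mathbb Z)<\theta/4$ for all $s\in E_N$. For $n\ge N$, write $t_n\equiv\varepsilon_n\pmod\theta$ with $|\varepsilon_n|<\theta/4$. If the positive $\varepsilon_n$ had infinite sum, one of their partial sums would lie in $[\theta/4,\theta/2)$, which is impossible. The negative ones are treated alike. So $\sum|\varepsilon_n|<\infty$, contradicting (T2) for $\omega=\pi/\theta$.

*Step 3. Construction of the schedule.*

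Let $\{\sigma_k\}$ take each value $1/j$, $j\in\mathbb N$, infinitely often. Suppose $I_1,\dots,I_{k-1}$ have been chosen. By Step 1, choose finitely many later indices giving a signed sum of at most $m$ terms within $1/k$ of $\tau$. By Step 2, choose a nonempty finite set $J_k$ of still later indices whose times add up to within $1/k$ of $\sigma_k$ modulo $\tau$. End $I_k$ at $\max J_k$, and put $J=\bigcup_kJ_k$. Then (3.1) holds for every $\sigma=1/j$. ∎

**Example 3.4.** *The scheme of [9] can fail under (D) and (T2).* Let $C$ be the closed unit disc in $\mathbb C$, and take $x_0=2$, $S(t)z=e^{2\pi it}z$, $F=0$, $G=A=B=0$ and $\alpha_n=0$. Then $\Omega=\{0\}$. Put
$$\varphi_1=0,\quad \varphi_n=\frac{(-1)^n}{10n}\ \ (n\ge2),\quad\delta_n=\varphi_{n+1}-\varphi_n,\quad t_n=1+\frac{\delta_n}\pi.$$
Since $\delta_n\to0$ and $\sum|\delta_n|=\infty$, both (D) and (T2) hold.

Use $I_n=\{n\}$. We have $x_1=1$. Suppose that $x_n=\rho_ne^{i\varphi_n}$ with $0<\rho_n\le1$. Since $x_n=P_{Q_n}x_0\notin C_n$, the point $x_{n+1}$ lies on the bisector $\mathbb Re^{i\varphi_{n+1}}$ of $x_n$ and $y_n$. Minimizing the distance to $2$ over the part of this line in $Q_n$ gives $x_{n+1}=\rho_{n+1}e^{i\varphi_{n+1}}$, where
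$$\rho_{n+1}=\min\Big\{1,\ \rho_n\,\frac{2\cos\varphi_n-\rho_n}{2\cos\varphi_{n+1}-\rho_n\cos\delta_n}\Big\}.$$
The fraction is positive and equals $1+O(n^{-2})$. Hence $\inf\rho_n>0$ and $x_n\not\to0$.

### 3.2. The shrinking projection method

We now allow arbitrary times. The additional half-spaces below express that the distance from an orbit to a fixed point never increases.

**Theorem 3.5.** *Assume (H) and (T1). Let $C_1=C$. Given $x_n$, define $u_n,v_n,z_n$ by (1.2), and let*
$$\begin{cases}y_n=\alpha_nu_n+(1-\alpha_n)S(t_n)z_n,\\ D_n=\{z:\|S(s')z_k-z\|\le\|S(s)z_k-z\|\ \text{ for all }k\le n\text{ and }s\le s'\text{ in }E_{k,n}\},\\ C_{n+1}=\{z\in C_n\cap D_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases}\tag{3.5}$$
*Then $x_n\to P_\Omega x_0$ strongly.*

Step $n$ applies $S(t_n)$ simultaneously to the already known points $S(s)z_k$, where $k\le n$ and $s\in E_{k,n-1}$. There are fewer than $2^n$ of them.

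*Proof.* The sets $C_n$ are closed, convex and decreasing. They contain $\Omega$, by Lemma 2.3 and the inclusion $\operatorname{Fix}S\subset D_n$. So $\|x_n-x_0\|\le\|P_\Omega x_0-x_0\|$. By (2.1),
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2\qquad(m\ge n).$$
Hence $x_n\to p$ for some $p\in\bigcap_nC_n$ with $\|p-x_0\|\le\|P_\Omega x_0-x_0\|$. Since $\|y_n-p\|\le\|x_n-p\|$, Lemma 2.3 gives $z_n\to p$ and $p\in\Omega_0$. It remains to prove that $p\in\operatorname{Fix}S$.

Because $p\in\bigcap_nD_n$,
$$s\mapsto\|S(s)z_k-p\|\ \text{ is nonincreasing on }E_k.\tag{3.6}$$
As $0\in E_k$, it follows that
$$\sup_{s\in E_k}\|S(s)p-p\|\le2\|z_k-p\|\to0.\tag{3.7}$$
Each $E_j$ is unbounded. Otherwise some Schwartz function $g$ has $\hat g=1$ on $E_j$, and $\delta_0-g\,d\xi$ contradicts (T1). Choose $\sigma_j\in E_j$ with $\sigma_j\to\infty$. By (3.7), $S(\sigma_j)p\to p$.

Fix $c\in\Omega$. In the notation of Lemma 2.4,
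$$\phi_{x,p}(s)=\lim_j\langle S(\sigma_j+s)x-c,\ p-c\rangle\qquad(x\in C).\tag{3.8}$$
Fix $k$. By (3.6), the quantity
$$2\langle S(t)z_k-c,p-c\rangle=\|S(t)z_k-c\|^2+\|p-c\|^2-\|S(t)z_k-p\|^2$$
has a limit as $t\to\infty$ within $E_k$. For each $s\in E_k$ we have $s+\sigma_j\in E_k$ for all large $j$, because the two sums then use disjoint indices. So (3.8) shows that $\phi_{z_k,p}$ is constant on $E_k$.

Write $\phi_{z_k,p}=\hat\nu_k$. Applying (T1) to $\nu_k-\phi_{z_k,p}(0)\delta_0$ gives
$$\nu_k(\{0\})=\phi_{z_k,p}(0).\tag{3.9}$$
Write $\phi_{p,p}=\hat\mu$ with $\mu\ge0$. We have
$$\sup_s|\phi_{z_k,p}(s)-\phi_{p,p}(s)|\le\|z_k-p\|\,\|p-c\|\to0.$$
By (2.2) and (3.9), $\mu(\{0\})=\phi_{p,p}(0)=\mu(\mathbb R)$. Hence $\phi_{p,p}$ is constant.

For $s\ge0$, (3.8) gives $\phi_{p,p}(s)=\langle S(s)p-c,p-c\rangle$, so this inner product equals $\|p-c\|^2$. Therefore
$$\|S(s)p-p\|^2=\|S(s)p-c\|^2-\|p-c\|^2\le0.$$
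Thus $p\in\Omega$, and so $p=P_\Omega x_0$. ∎

**Corollary 3.6.** *Assume (H). If $\sum_n\sin^2\omega t_n=\infty$ for every $\omega>0$, then the sequence (3.5) converges strongly to $P_\Omega x_0$, whether or not (D) holds.*

*Proof.* We verify (T1) with an averaging device used in [6, Section 2]. If $\hat\nu=0$ on $E_N$, then
$$\int\prod_{n=N}^M\frac{1+e^{it_n\xi}}2\,d\nu(\xi)=0.$$
The product equals $1$ at $\xi=0$. Its modulus $\prod_n|\cos(t_n\xi/2)|$ tends to $0$ for $\xi\ne0$. Dominated convergence gives $\nu(\{0\})=0$. ∎

### 3.3. Necessity of the conditions

Let $C$ be the closed unit ball of $H$ and fix a unit vector $x_0$. Take $F=0$ and $G=A=B=0$.

A *method* works in rounds. In round $n$ it chooses a finite subset of $C$, receives the values of $S(t_n)$ on that set, and outputs a point of $H$. Its choices are arbitrary deterministic functions of the answers received so far, and may depend on the whole sequence $\{t_n\}$.

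The method is *successful* if its outputs converge weakly to $P_{\operatorname{Fix}S}\,x_0$ for every nonexpansive semigroup on $C$ with a common fixed point. Both (3.2) and (3.5) are methods in this sense, with the latest iterate as output.

**Lemma 3.7.** *Let $U^+,U^-$ be strongly continuous orthogonal groups on a separable real Hilbert space $Y$, and let $P^\pm$ be the projections onto their fixed spaces. Suppose that $N\ge1$, closed subspaces $Y_{N+1}\subset Y_{N+2}\subset\cdots$ and $f_0\in Y_{N+1}$ satisfy $P^+f_0\ne P^-f_0$ and*
$$U^+(t_n)f=U^-(t_n)f\in Y_{n+1}\qquad(n>N,\ f\in Y_n).$$
*Then there is no successful method in any nonseparable $H$. If $\bigcup_nY_n$ is dense in $Y$, there is none in any infinite-dimensional $H$.*

*Proof.* Nothing is assumed about $t_1,\dots,t_N$. We therefore first build nonlinear semigroups that hide the groups $U^\pm$ for $N$ rounds.

*Step 1. Two semigroups.* Let $X=\mathbb R^N\oplus(\mathbb C^N\oplus Y)\oplus\ell^2$, regarded as a real Hilbert space. Write its points as $(h,g,y)$, where $g_1,\dots,g_N\in\mathbb C$ and $g_{N+1}\in Y$. Consider the closed convex cone
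$$K=\Big\{(h,g,0):\ \sum_{i=j}^{N+1}\|g_i\|\le h_j\ \text{ for }j=1,\dots,N\Big\}.$$
Choose $\kappa>0$ such that $\kappa t_n\ge1$ whenever $n\le N$ and $t_n>0$.

Let $R(t)x$ be the point reached at time $t$ by moving from $x$ straight towards $P_Kx$ at speed $\kappa$, stopping on arrival. This defines a semigroup. It is nonexpansive, since $R(t)$ is the proximal mapping of the convex function $\kappa t\operatorname{dist}(\cdot,K)$.

The orthogonal groups
$$O^\pm(t)(h,g,y)=\big(h,\ (e^{it}g_1,\dots,e^{it}g_N,U^\pm(t)g_{N+1}),\ y\big)$$
preserve $K$, so they commute with $R$. Thus $S^\pm(t)=O^\pm(t)R(t)$ are nonexpansive semigroups fixing $0$, and $\operatorname{Fix}S^\pm=K\cap\operatorname{Fix}O^\pm$.

Choose a unit vector $e=(0,g^0,0)$ such that $\|g_i^0\|$ is proportional to $2^{-i}$ and $g^0_{N+1}$ is a positive multiple of $f_0$. The $Y$-component of $P_{\operatorname{Fix}S^\pm}e$ minimizes $N\|f\|^2+\|f-g^0_{N+1}\|^2$ over $f\in\operatorname{Fix}U^\pm$. It therefore equals $P^\pm g^0_{N+1}/(N+1)$, and
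$$P_{\operatorname{Fix}S^+}e\ne P_{\operatorname{Fix}S^-}e.\tag{3.10}$$

*Step 2. Subspaces on which they agree.* For $0\le j\le N$, let $Z_j$ consist of the points $(h,g,0)$ whose coordinates $h_i,g_i$ vanish for $i>j$. Define increasing infinite-dimensional subspaces by
$$V_n=\mathbb Re+Z_{n-1}+\ell^2\quad(n\le N),\qquad V_n=\mathbb R^N\oplus(\mathbb C^N\oplus Y_n)\oplus\ell^2\quad(n>N).$$
We claim that
$$S^+(t_n)x=S^-(t_n)x\in V_{n+1}\qquad(n\ge1,\ x\in V_n,\ \|x\|\le1).\tag{3.11}$$

Write $x=(h,g,y)$, $P_Kx=(\bar h,\bar g,0)$ and $\gamma_i=\|\bar g_i\|$. Membership in $K$ depends on $\bar g$ only through the $\gamma_i$, and it is preserved when they decrease. So each $\bar g_i$ is a nonnegative multiple of $g_i$. For $n>N$ this gives $R(t)V_n\subset V_n$, and (3.11) follows.

Let $n\le N$. The case $t_n=0$ is trivial. Otherwise $R(t_n)x=P_Kx$, and it suffices to show that $P_Kx\in Z_n$. We have $h_i=0$ for $i\ge n$, and there is $b\ge0$ with $\|g_i\|=b2^{-i}$ for $i\ge n$. The pair $(\bar h,\gamma)$ minimizes
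$$\sum_j(\bar h_j-h_j)^2+\sum_i(\gamma_i-\|g_i\|)^2\quad\text{subject to}\quad\gamma\ge0,\quad \sum_{i\ge j}\gamma_i\le\bar h_j\ \ (j\le N).$$
Suppose that $\gamma_i>0$ for some $i>n$. We remain feasible if we slightly decrease $\gamma_i$ and increase $\gamma_n$ by the same amount. We also remain feasible if we slightly decrease $\gamma_i$ and $\bar h_n$ by the same amount. Optimality in these two directions gives
$$b2^{-n}-b2^{-i}+\gamma_i\le\gamma_n\le\bar h_n\le b2^{-i}-\gamma_i.$$
Hence $2\gamma_i\le b(2^{1-i}-2^{-n})\le0$, a contradiction. So $\gamma_i=0$ for $i>n$, and then $\bar h_i=0$ for $i>n$. This proves (3.11).

*Step 3. A resisting oracle.* Fix a method. We construct increasing finite-dimensional subspaces $M_n\subset V_n$ and a linear isometry $L$ of their union into $H$. Start with $M_1=\mathbb Re$ and $Le=x_0$.

If $\bigcup_nY_n$ is dense, then $\bigcup_nV_n$ is dense in $X$, and we choose $d_n\in V_{n+1}$ with $\{d_n\}$ dense in $X$. Otherwise put $d_n=0$.

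In round $n$, let $q_1,\dots,q_l$ be the queries. Since $\dim V_n=\infty$, we can extend $L$ isometrically to a finite-dimensional subspace of $V_n$ whose image contains them. Say $q_i=La_i$. Let $M_{n+1}$ be spanned by this subspace, the vectors $S^+(t_n)a_i$, and $d_n$. By (3.11), $M_{n+1}\subset V_{n+1}$. Since $\dim H=\infty$, we can extend $L$ isometrically to $M_{n+1}$. Answer the query $q_i$ with
$$LS^+(t_n)a_i=LS^-(t_n)a_i.$$

In the end, $L$ extends to a linear isometry $X\to H$. In the dense case this follows by continuity. For nonseparable $H$ it is possible because $X$ is separable and the range constructed so far has infinite-dimensional orthogonal complement.

Define
$$\tilde S^\pm(t)(Lx+w)=LS^\pm(t)x+e^{-t}w\qquad(x\in X,\ w\perp LX).$$
These nonexpansive semigroups fix $0$, so they leave $C$ invariant. Both produce exactly the answers given above, so the method has the same outputs for both. Their fixed points nearest to $x_0$ are $LP_{\operatorname{Fix}S^\pm}e\in C$, which differ by (3.10). The method therefore fails for at least one of them. ∎

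**Theorem 3.8.** *Let $t_n\ge0$ be arbitrary.*

1. *If (T1) fails, there is no successful method in any nonseparable Hilbert space.*
2. *If (T2) fails, there is no successful method in any infinite-dimensional Hilbert space.*

*Proof.* (1) The sets $E_N$ decrease. So there are $N\ge1$ and a measure $\nu$ with $\hat\nu=0$ on $E_{N+1}$ and $\nu(\{0\})\ne0$. Regard the complex space $Y=L^2(|\nu|)$ as a real Hilbert space. Let $U^+(t)$ be multiplication by $e^{it\xi}$, and let $f_0=1$. Then $P^+f_0=1_{\{0\}}$.

For $n>N$, let $Y_n$ be the span of $\{e^{is\xi}:s\in E_{N+1,n-1}\}$, so that $U^+(t_n)Y_n\subset Y_{n+1}$. Let $Y_\infty$ be the closure of $\bigcup_nY_n$. The bounded functional $f\mapsto\int f\,d\nu$ vanishes on $Y_\infty$ but not at $1_{\{0\}}$. Hence $P^+f_0\notin Y_\infty$.

Put $\Phi=2P_{Y_\infty}-I$ and $U^-(t)=\Phi U^+(t)\Phi$. Then $U^-(t_n)=U^+(t_n)$ on $Y_n$, while $P^-f_0=\Phi P^+f_0\ne P^+f_0$. Lemma 3.7 applies.

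(2) Suppose that $\sum|\sin\omega t_n|<\infty$, and put $l=\pi/(2\omega)$. Then $t_n\equiv\varepsilon_n\pmod{2l}$ with $\sum|\varepsilon_n|<\infty$. Let $\rho_n=\sum_{i\ge n}|\varepsilon_i|$, and choose $N\ge1$ with $\rho_{N+1}<l/2$.

On $Y=L^2(0,l)$, define $U^\pm(t)f$ by extending $f$ to $\mathbb R$ according to $f(s+l)=\pm f(s)$, translating by $t$, and restricting to $(0,l)$. Both groups have period $2l$. The fixed space of $U^+$ consists of the constants, and that of $U^-$ is $\{0\}$.

Let $Y_n$ consist of the functions vanishing outside $[\rho_n,l-\rho_n]$. On $Y_n$, both $U^\pm(t_n)$ are ordinary translation by $\varepsilon_n$, and they map into $Y_{n+1}$. The union of the $Y_n$ is dense. Apply Lemma 3.7 with $f_0$ the indicator function of $[\rho_{N+1},l-\rho_{N+1}]$. ∎

We can now state the characterization.

**Theorem 3.9.** *For an arbitrary sequence $t_n\ge0$, the following are equivalent:*

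- *(a) condition (T1) holds;*
- *(b) the sequence (3.5) converges strongly to $P_\Omega x_0$ in every real Hilbert space, for all data satisfying (H);*
- *(c) a successful method exists in every nonzero real Hilbert space;*
- *(d) a successful method exists in some nonseparable real Hilbert space.*

*If (D) holds, they are also equivalent to each of the following:*

- *(e) condition (T2) holds;*
- *(f) there is a schedule for which the sequence (3.2) converges strongly to $P_\Omega x_0$ in every real Hilbert space, for all data satisfying (H);*
- *(g) a successful method exists in some infinite-dimensional real Hilbert space.*

*Proof.* Theorem 3.5 gives (a)⇒(b). The implications (b)⇒(c)⇒(d) are immediate, and Theorem 3.8(1) gives (d)⇒(a).

Next, (f)⇒(c)⇒(g) are immediate, and Theorem 3.8(2) gives (g)⇒(e). Under (D), Theorems 3.3 and 3.1 give (e)⇒(f). ∎

The proof shows that (T1) always implies (T2). The converse fails without (D), so the series cannot replace (T1) in general. The example below adapts the Erdős–Taylor sequence and the generalized Riesz products discussed in [1, 6], using signed factors.

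**Example 3.10.** Let $t_1=1$ and $t_{n+1}=10nt_n+c_n$, where $c_n=1$ for odd $n$ and $c_n=\sqrt2$ for even $n$. We have
$$\frac{|\sin\omega c_n|}{10n}\le|\sin\omega t_{n+1}|+|\sin\omega t_n|.$$
Since $\sin\omega$ and $\sin\sqrt2\,\omega$ cannot both vanish for $\omega>0$, condition (T2) holds.

Let $p_n\ge0$ be the Fejér–Korovkin kernel. It is an even trigonometric polynomial of degree $n$ with Fourier coefficients $\hat p_n(0)=1$ and $\hat p_n(\pm1)=\cos\frac\pi{n+2}$; see the proof of [6, Proposition 3.1]. Put
$$\eta_n=\sec\frac\pi{n+2}-1,\qquad q_n=(1+\eta_n)p_n-\eta_n.$$
Then $\sum\eta_n<\infty$ and $\hat q_n(0)=\hat q_n(\pm1)=1$.

Let $g$ be the probability density with $\hat g(s)=\max\{1-|s|,0\}$, and let $\nu_N=g(\xi)\prod_{n\le N}q_n(t_n\xi)\,d\xi$. Then
$$\hat\nu_N(s)=\sum_{|j_1|\le1,\dots,|j_N|\le N}\ \prod_{n\le N}\hat q_n(j_n)\ \hat g\Big(s-\sum_{n\le N}j_nt_n\Big).$$
Since $\sum_{i<n}it_i\le t_n/9$, sums $\sum j_nt_n$ with different coefficient vectors are at distance at least $1$. Hence $\hat\nu_N=1$ on $E_{1,N}$. The same expansion, applied to the majorants $(1+\eta_n)p_n+\eta_n$ of $|q_n|$, gives $\|\nu_N\|\le\prod_n(1+2\eta_n)<\infty$.

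For $M\ge N$ we have $\hat\nu_M=\hat\nu_N$ on $[-t_{N+1}/2,t_{N+1}/2]$. Let $\nu$ be a weak* cluster point of $\{\nu_M\}$. Testing against Fourier transforms of smooth functions supported in this interval shows that $\hat\nu=\hat\nu_N$ there. In particular, $\hat\nu=1$ on $E_1$.

Within that interval, $\hat\nu$ vanishes off a set of measure at most $2\cdot3^NN!$, whereas $t_{N+1}\ge10^NN!$. By (2.2), $\nu(\{0\})=0$. Thus $\delta_0-\nu$ violates (T1).

**Remark 3.11.** The impossibility results concern deterministic methods in infinite dimensions. For sequences without (D), we have not decided whether (T1) is necessary in separable spaces, nor whether it can be attained with one evaluation per step.
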